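# WHEN DOES AGREEMENT AMONG STEERING VECTORS LOCATE THEIR TARGET?

Claude

*Autonomous unpublished manuscript*

## Abstract

A steering vector can be rebuilt from independent data to check that the results agree. Does the smallest region holding these reconstructions also hold their target? For balls, it does. The smallest Euclidean ball enclosing $T$ independent vectors, each symmetric about a common target, misses the target with probability at most $2^{1-T}$. This bound is sharp, holds in every dimension, and needs neither moments nor identical distributions. Six reconstructions therefore give a 95% confidence ball, and on every dataset it is the smallest that any valid reflection-equivariant rule can report. For batch means without symmetry, the bound holds asymptotically, uniformly over dimensions and covariances. Normalizing the vectors changes the answer. At small angular resolution, the rule based on the smallest enclosing spherical cap has worst-case false-claim probability $(T^2/2+O(T))\,2^{-T}$. With six reconstructions, this probability exceeds 23%.

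## 1 Introduction

Many steering vectors are averages of activation differences (Rimsky et al., 2024). Anonymous (2026) examines their sampling error in two ways. One is to rebuild a vector many times and measure repeatability. The other, SteerCert, accepts a claim about the population contrast only if the claim holds throughout a confidence set, in practice a bootstrap ball. That paper keeps the two apart and cautions that repeatability does not by itself support claims about the target. When is the spread of the reconstructions already a confidence set?

On the real line the answer is classical: the range of $T$ independent symmetric estimates misses their center with probability at most $2^{1-T}$. In $\mathbb R^d$, the convex hull needs more than $d$ estimates, and the bounding box needs about $\log_2 d$ (Wendel, 1962; Kuchibhotla et al., 2024; Jain & Kuchibhotla, 2023). Sign-flip methods avoid dependence on $d$. At level $2^{1-T}$, the method of Zinovev (2026) returns the ball that is centered at the average and reaches the farthest estimate.

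We show that the smallest enclosing ball is also valid, and that no equivariant rule can improve on it. Moving the center is a real issue. The ball around the average is valid for every norm, whereas for some norms the smallest ball never covers the target.

Steering vectors are often compared after normalization, so we also study the smallest cap containing the unit directions. Its worst-case error is larger by a factor asymptotic to $T^2/4$.

**Contributions.**

- **The smallest enclosing ball is a confidence set in every dimension.** Its worst-case miscoverage under symmetry is exactly $2^{1-T}$, and a variant covers any number of layers at once (Thm. 1).
- **It is the smallest valid ball on every dataset.** This holds among equivariant rules, at the least $T$ for which a nontrivial one exists (Thm. 2).
- **Averaging can replace symmetry.** A moment condition on the norm gives the same bound asymptotically, with no restriction on dimension or covariance (Thm. 4).
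- **Normalization costs a quadratic factor.** We find the order of the cap rule's worst-case error, and its leading constant at small resolution (Thm. 5).

## 2 Setup and Motivation

We fix notation, then give three examples that separate the possible meanings of agreement.

### 2.1 Preliminaries and Setup

**Reconstructions.** Let $X_1,\dots,X_T\in\mathbb R^d$, $T\ge2$, be unnormalized estimates of a population contrast $\Delta$. Put $a:=\|\Delta\|$, and $u:=\Delta/a$ when $a>0$. Except in Sec. 4.1, we assume

$$X_1,\dots,X_T\text{ are independent, and }X_t-\Delta\overset{d}{=}\Delta-X_t\text{ for each }t.\tag{S}$$

Template means in the random-effects model of Anonymous (2026, Sec. 4.2) satisfy (S) when the template effects and errors are symmetric. Their covariances and sample sizes may be unknown and unequal.

**The smallest enclosing ball.** Points $x_1,\dots,x_T$ in a Hilbert space have a unique smallest closed enclosing ball $B(c,r)$, and $(c,r)$ depends continuously on them. Its optimality condition supplies weights $\lambda_t\ge0$ with

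$$\sum_t\lambda_t=1,\qquad c=\sum_t\lambda_tx_t,\qquad \|x_t-c\|=r\ \text{ whenever }\lambda_t>0.\tag{1}$$

We write $B(\hat c,\hat r)$ for the smallest ball enclosing the reconstructions.

**Directional claims.** Fix a resolution $0<\varepsilon_0<\pi/2$. Following SteerCert, reporting a unit vector $w$ claims that $a>0$ and $\angle(w,u)\le\varepsilon_0$. The *ball rule* reports $\hat c/\|\hat c\|$ when $\hat c\ne0$ and $\hat r\le\|\hat c\|\sin\varepsilon_0$. Every point of the ball then satisfies the claim, so a false report requires $\Delta\notin B(\hat c,\hat r)$.

### 2.2 Motivating Examples

**Two reconstructions.** The ball with diameter $X_1X_2$ misses $\Delta$ exactly when $(X_1-\Delta)^\top(X_2-\Delta)>0$. Reflecting $X_2$ through $\Delta$ reverses this sign, so the miss probability is at most $1/2$. With more points, a reflection can change which points determine the ball.

**Agreement without surrounding the target.** Let $X_t\sim N(\Delta,\sigma^2I_d)$ with $d\ge T$. However small $\sigma>0$ is, $\Delta$ almost surely lies outside the affine hull of the reconstructions. A confidence set must extend into directions in which they do not vary at all.

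**Symmetry lost by normalization.** For a unit vector $v\perp u$, the points $u\pm0.9\,(u+0.1v)$ are reflections of each other through $u$. Their angles to $u$ are about $0.05$ and $0.73$. Symmetric vectors can thus have very asymmetric directions.

## 3 Statistical Support from Agreement

**Theorem 1 (Coverage of the smallest enclosing ball).** *Under* (S), *in every dimension,*

$$\mathbb P\{\Delta\notin B(\hat c,\hat r)\}\le2^{1-T}.\tag{2}$$

*Equality holds if the errors $X_t-\Delta$ lie on a fixed line and are almost surely nonzero.*

*More generally, split the coordinates into any number of fixed blocks. Let $B(\hat c_j,\hat r_j)$ be the smallest enclosing ball in block $j$, and put $R:=\max_j\hat r_j$. With probability at least $1-2^{1-T}$, simultaneously for all $j$,*

$$\|\hat c_j-\Delta_j\|\le\tfrac12\Big(R+\hat r_j+\sqrt{R^2-\hat r_j^2}\Big)\le\tfrac{1+\sqrt2}{2}\,R.\tag{3}$$

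*For one-dimensional blocks, the bound improves to $R$.*

Blocks may represent different layers computed from the same templates, with arbitrary dependence between layers. For $T=6$, the ball rule makes a false claim with probability at most $1/32$. The same coverage event gives $g^\top\Delta>0$ for every response gradient $g$ with $g^\top\hat c>\hat r\|g\|$.

The proof rests on a geometric fact. If the smallest ball misses $\Delta$, then reflecting some, but not all, of the points through $\Delta$ strictly enlarges it. At most two of the $2^T$ equally likely sign patterns can have this property.

**Optimality.** A rule $x=(x_1,\dots,x_T)\mapsto\mathfrak C(x)\subseteq\mathbb R^d$ is *valid at level $\delta$* if its miscoverage is at most $\delta$ under every law satisfying (S). It is *reflection-equivariant* if $\mathfrak C(2\theta-x_1,\dots,2\theta-x_T)=2\theta-\mathfrak C(x)$ for all $\theta$ and $x$.

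**Theorem 2 (The smallest valid ball).** *Let $0<\delta<1$ and $T_\delta:=\lceil\log_2(2/\delta)\rceil$. Consider reflection-equivariant rules valid at level $\delta$. If $T<T_\delta$, every such rule returns $\mathbb R^d$. If $T=T_\delta$, the smallest enclosing ball is such a rule, and on every dataset, any different closed ball returned by such a rule has strictly larger radius.*

For comparison, at $T=T_\delta$ the radius of Zinovev (2026, Lemma 4.1), computed over all sign patterns, equals $\max_t\|X_t-\bar X\|$. This lies between $\hat r$ and $2(1-1/T)\hat r$. The upper value occurs when one reconstruction differs from $T-1$ equal ones, and gives a ratio of $5/3$ at $T=6$.

**The role of the norm.** Theorem 1 does not follow from symmetry and the triangle inequality alone.

**Proposition 3 (Failure for other norms).** *For each $T\ge3$, there are a finite-dimensional normed space and a law satisfying* (S) *for which the smallest enclosing ball is unique and always misses $\Delta$. It still misses after its radius is multiplied by any factor below $2$.*

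Appendix A proves these three results.

## 4 Asymmetric Data and Normalized Directions

### 4.1 Batch Means Without Symmetry

Suppose each $X_t$ is the mean of its own batch of $m$ independent copies of a contrast $W$ with mean $\Delta$. For $p>2$ and $H\ge1$, let $\mathcal P_{p,H}$ contain all laws, in all dimensions, with

$$\mathbb E\|W-\Delta\|^p\le H\big(\mathbb E\|W-\Delta\|^2\big)^{p/2}<\infty.$$

**Theorem 4 (Uniform coverage for batch means).** *For fixed $T\ge3$, $p>2$ and $H\ge1$,*

$$\lim_{m\to\infty}\ \sup_{P\in\mathcal P_{p,H}}\mathbb P_P\{\Delta\notin B(\hat c,\hat r)\}=2^{1-T}.$$

*If $a>0$, then for every $m$ the ball rule reports a direction with probability at least*

$$1-\frac{2T\operatorname{tr}\operatorname{Cov}(W)}{m\,a^2\sin^2\varepsilon_0}.$$

The dimension may grow arbitrarily fast with $m$. The bootstrap guarantee of Anonymous (2026, Prop. 8), by contrast, fixes it. When $\operatorname{Cov}(W)\preceq\sigma^2I_d$, the sufficient sample size at fixed confidence has order $\sigma^2d/(a^2\sin^2\varepsilon_0)$. Theorem 1 of that paper shows this order to be necessary at small resolutions and error levels.

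### 4.2 Agreement After Normalization

Let $\hat w$ and $\hat\rho$ be the center and angular radius of the smallest cap containing the directions $X_t/\|X_t\|$. Set $\hat\rho:=\pi/2$ if some $X_t$ is zero or the directions lie in no open hemisphere. The *cap rule* reports $\hat w$ when $\hat\rho\le\varepsilon_0$. Let $\alpha_T(\varepsilon_0)$ be the supremum of its false-claim probability over all dimensions and all laws satisfying (S).

**Theorem 5 (Worst-case error of the smallest cap).** *There is an absolute constant $C$ such that the following hold for all $T\ge2$.*

*(a) For $0<\varepsilon_0\le1/4$,*

$$\binom T2\,2^{-T}\le\alpha_T(\varepsilon_0)\le\Big[\binom T2+CT\Big]2^{-T}.\tag{4}$$

*For $0<\varepsilon_0\le0.45$, the same lower bound holds and $\alpha_T(\varepsilon_0)\le CT^22^{-T}$. The lower bound needs only iid laws.*

*(b) Under* (S) *with $a>0$,*

$$\mathbb P\big\{\hat\rho\le0.45\ \text{ and }\ \angle(\hat w,u)>\arcsin(\sqrt2\sin\hat\rho)\big\}\le3\cdot2^{-T}.$$

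Take $T=6$ and the resolution $0.35$ used by Anonymous (2026). The cap rule has worst-case error at least $15/64$, against $1/32$ for the ball rule. Part (b), which is elementary, gives a repair: requiring $\hat\rho\le0.24$ brings the error to at most $3/64$.

The main work is the upper bound in (a). We convert each false report into a margin problem whose dual weights have bounded sum. We then reveal the signs one at a time. Once the direction farthest from $u$ is known, the bound on the dual weights allows only one sign to be strongly mispredicted. Choosing the farthest direction and the mispredicted sign gives about $\binom T2$ patterns. Appendix C contains the proof.

## 5 Related Work

**Confidence sets from sign changes.** Comparing a statistic with its sign-flipped values goes back to Fisher (1935), and Hartigan (1969) obtained exact intervals from subsample means. Arlot et al. (2010) and Csáji et al. (2015) developed multivariate regions. The closest result is that of Zinovev (2026), whose mean-centered balls are valid under sign symmetry for every seminorm and are finite at every level $\delta\ge2^{1-T}$. That work already gives dimension-free and simultaneous coverage. It also proves that finite equivariant intervals do not exist below $2^{1-T}$, and the case $T<T_\delta$ of Thm. 2 is a simple variant of this. Our probabilistic step is the classical one. The additions are the geometric inequality that permits the optimal center, and the resulting pointwise optimality.

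**Hulls and enclosing balls.** Using a hull of batch estimates as a confidence set is the HulC method of Kuchibhotla et al. (2024). Its rectangular version needs only coordinatewise median-unbiasedness, but the number of batches grows with $d$ (Jain & Kuchibhotla, 2023). The case $T=2$ of (2) underlies spherical depth (Elmore et al., 2006). Daniels (1952) and Henze & Klatt (2026) study smallest enclosing balls of spherically symmetric samples. We know of no earlier proof of (2) for general $T$ and $d$.

**Directions and proof techniques.** Ducharme et al. (1985) and Hotz & Kelma (2016) construct confidence cones from bootstrap quantiles and concentration bounds. They do not treat the smallest enclosing cap. Our counting argument draws on perceptron mistake bounds (Novikoff, 1962) and mistake trees (Littlestone, 1988). The splitting of the spectrum in Thm. 4 is a standard device for high-dimensional quadratic statistics; see, for example, Wang & Xu (2022).

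## 6 Conclusion

Under symmetry, agreement among independent steering vectors supports claims about their target with no further calibration. The smallest enclosing ball has the same guarantee as the range of a scalar sample. The smallest enclosing cap does not, so agreement should be measured before normalization, or the cap should be widened.

**Limitations, scope, and future work.** The results are theoretical, and we report no experiments. Reconstructions must be independent and centered on the declared target, so resamples of one file do not qualify for claims about the distribution that generated it. Theorem 2 concerns $T=T_\delta$, and its proof uses non-identical laws. When many units are available, merging them into six batches loses precision: for high-dimensional isotropic Gaussian noise, the radius is about $\sqrt5$ times that of a known-variance ball. Theorem 4 gives no rate. The constant in Thm. 5 is large, and the exact value of $\alpha_T$ remains open.

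## A Enclosing balls: Theorems 1 and 2

### A.1 Auxiliary result

**Lemma 6 (Sign changes bound the center).** *Let $B(c,r)$ be the smallest ball enclosing $x_1,\dots,x_T$ in a Hilbert space. Let $s\in\{\pm1\}^T$ be nonconstant, and suppose the points $s_tx_t$ lie in a ball of radius $R\ge r$. Then*

$$2\|c\|\le R+r+\sqrt{R^2-r^2}.$$

*In dimension one, $|c|\le R$.*

*Proof.* Let $c'$ be the center of the second ball. Put $y_t:=x_t-c$, $b_\pm:=\pm c'-c$ and $h:=\sqrt{R^2-r^2}$. Then $b_++b_-=-2c$, and $\|y_t-b_{s_t}\|\le R$ for all $t$.

Take the weights in (1). If the class $\{t:s_t=\pm1\}$ has positive weight, let $m_\pm$ be the weighted mean of $y_t$ over it. Each point of positive weight in the class satisfies $r^2-2y_t^\top b_\pm+\|b_\pm\|^2\le R^2$. Averaging gives

$$\|b_\pm-m_\pm\|^2\le h^2+\|m_\pm\|^2,\qquad\|m_\pm\|\le r.\tag{5}$$

Suppose one class, say the negative one, has zero weight. Then $m_+=0$ by (1), so $\|b_+\|\le h$. The negative class is nonempty, and any of its points gives $\|b_-\|\le R+r$. Adding these proves the bound.

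Otherwise, (1) shows that a positive combination of $m_+$ and $m_-$ vanishes. By symmetry assume $\|m_+\|\le\|m_-\|$, so that $\|m_++m_-\|=\|m_-\|-\|m_+\|$. By (5),

$$\begin{aligned}2\|c\|&\le\|b_+-m_+\|+\|b_--m_-\|+\|m_++m_-\|\\&\le(h+\|m_+\|)+R+(\|m_-\|-\|m_+\|)\le h+R+r.\end{aligned}$$

In dimension one, the claim is immediate if $|c|\le r$, so assume by symmetry that $c>r$. Some $x_i$ equals $c+r$, and any $x_j$ in the other class is at least $c-r$. Hence $2R\ge x_i+x_j\ge2c$. □

### A.2 Proof of Theorem 1

Translate so that $\Delta=0$. For $s\in\{\pm1\}^T$, let $R(s)$ be the largest of the blockwise enclosing radii of $s_1X_1,\dots,s_TX_T$. Then $R(s)=R(-s)$ and $R(\mathbf 1)=R$. Define

$$E_s:=\{R(s)<R(s')\text{ for all }s'\ne\pm s\}.$$

The $2^{T-1}$ events with $s_1=1$ are disjoint. By (S) they have equal probability, so $\mathbb P(E_{\mathbf 1})\le2^{1-T}$.

Outside $E_{\mathbf 1}$, some nonconstant $s$ has $R(s)\le R$. Lemma 6, applied in each block, gives the first inequality of (3) and its one-dimensional improvement. The second inequality is Cauchy–Schwarz. With a single block, $R=\hat r$, and (3) becomes (2). The argument applies unchanged in a separable Hilbert space.

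If the errors are nonzero and lie on a fixed line, the ball misses $0$ exactly when they all fall on one side. This has probability $2^{1-T}$. □

### A.3 Proof of Theorem 2

Suppose $\theta\notin\mathfrak C(x)$, and let $N$ count the indices with $x_t\ne\theta$. Take $X_t:=\theta+s_t(x_t-\theta)$ with independent uniform signs. This law satisfies (S) with $\Delta=\theta$. With probability $\min\{1,2^{1-N}\}$, the sample equals $x$ or its reflection through $\theta$. By equivariance, the rule misses $\theta$ in both cases. Since $\delta<1$, validity forces $\delta\ge2^{1-N}$.

If $T<T_\delta$, then $\delta<2^{1-T}$, so no $\theta$ can be excluded. If $T=T_\delta$, then $2^{1-T}\le\delta<2^{2-T}$, so an excluded $\theta$ must have $N=T$. Thus $\mathfrak C(x)$ contains every $x_t$. The smallest ball with this property is unique and equivariant, and it is valid by Thm. 1. □

### A.4 Role of the norm: proof of Proposition 3

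Let $\Omega:=\{\sigma\in\{\pm1\}^T:\sigma_1=1\}$. Take a vector space with basis $e_1,\dots,e_T$ and $(c_\sigma)_{\sigma\in\Omega}$. The vectors $\pm(\sigma_te_t-c_\sigma)$ span it, so their convex hull is the unit ball of a norm. A functional $f$ with $f(e_t)=\eta_t$ has dual norm at most one exactly when

$$f(c_\sigma)\in I_\sigma(\eta):=\big[\max_t\sigma_t\eta_t-1,\ \min_t\sigma_t\eta_t+1\big]\quad\text{for all }\sigma\in\Omega.$$

Let $X_t:=s_te_t$ with independent uniform signs, so $\Delta=0$. By symmetry it suffices to treat $s\in\Omega$. The point $c_s$ is within distance one of every $X_t$. Let $c=\sum_tq_te_t+\sum_\sigma b_\sigma c_\sigma$ be any such point. Then $f(c)\in I_s(\eta)$ for every $f$ in the dual unit ball.

Choose $\eta=\sigma\in\Omega\setminus\{s\}$. Then $I_\sigma(\eta)=[0,2]$, and all other intervals are $\{0\}$. Hence $q^\top\sigma+b_\sigma y=0$ for all $y\in[0,2]$, which gives $b_\sigma=0$ and $q^\top\sigma=0$. The matrix $\sum_{\sigma\in\Omega\setminus\{s\}}\sigma\sigma^\top=2^{T-1}I-ss^\top$ is positive definite for $T\ge3$, so $q=0$.

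Next choose $\eta=(2,0,\dots,0)$. Every interval is $\{1\}$, so $b_s=1$ and $c=c_s$.

An enclosing radius below one would give an open set of such points $c$. The unique smallest ball is therefore $B(c_s,1)$. Finally, $\eta=s$ permits $f(c_s)=2$, so $\|c_s\|\ge2$. □

## B Batch means: Theorem 4

**Coverage.** Symmetric two-point laws on a line lie in $\mathcal P_{p,H}$. Their batch means equal $\Delta$ with probability tending to zero, so their miscoverage tends to $2^{1-T}$.

For the upper bound, take any sequence of laws in $\mathcal P_{p,H}$ with $m\to\infty$. It suffices to prove the bound along a subsequence. Laws with zero variance never miss, so we may assume that $\Delta=0$, that $\mathbb E\|W\|^2=1$, and that the covariance is diagonal with decreasing entries. Pad with zero coordinates and pass to a subsequence along which the $k$th entry tends to $\tau_k$ for every $k$. Put $\tau_0:=1-\sum_{k\ge1}\tau_k\ge0$.

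We first show that the Gram matrix of the vectors $Y_t:=\sqrt mX_t$ converges in law to

$$G:=\sum_{k\ge1}\tau_kg_kg_k^\top+\tau_0I_T,\qquad g_k\overset{\text{iid}}{\sim}N(0,I_T).\tag{6}$$

Fix $K$. By Lyapunov's central limit theorem, the contribution of the first $K$ coordinates converges in law to $\sum_{k\le K}\tau_kg_kg_k^\top$. Use primes for the remaining coordinates, and let $\Sigma'$ be their covariance. Its entries are at most $1/K$, so $\operatorname{tr}(\Sigma'^2)\le1/K$. For $s\ne t$, this gives $\mathbb E(Y_s'^\top Y_t')^2\le1/K$. Within a batch,

$$\|Y_t'\|^2=\frac1m\sum_i\|W_i'\|^2+\frac1m\sum_{i\ne l}W_i'^\top W_l'.$$

The variables $\|W_i'\|^2$ are uniformly bounded in $L^{p/2}$. By the weak law for uniformly integrable arrays, the first term tends in probability to $1-\sum_{1\le k\le K}\tau_k$. The second term has second moment at most $2/K$. Letting $m\to\infty$ and then $K\to\infty$ proves (6).

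The matrix $G$ is the Gram matrix of

$$Z_t:=\sum_{k\ge1}\sqrt{\tau_k}\,g_{kt}e_k+\sqrt{\tau_0}\,s_tf_t,$$

where the $e_k$ and $f_t$ are jointly orthonormal and the $s_t$ are independent uniform signs. These vectors are independent and symmetric. For a list of points with smallest ball $B(c,r)$, the quantity $F:=\|c\|-r$ is a continuous function of their Gram matrix, as one sees by representing the points as the columns of its square root. Theorem 1 gives $\mathbb P\{F(G)>0\}\le2^{1-T}$. By the portmanteau theorem, it remains to show that $\mathbb P\{F(G)=0\}=0$.

If $\tau_1=0$, then $G=I_T$, and $\|c\|^2=1/T<1-1/T=r^2$ because $T\ge3$.

If $\tau_1>0$, let $\bar g:=T^{-1}\sum_tg_{1t}$. It is independent of the residuals $g_{1t}-\bar g$ and of all other variables. Given those, varying $\bar g$ translates the whole configuration along $e_1$. So $\|c\|=r$ for at most two values of $\bar g$, an event of probability zero.

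**Reporting.** By (1),

$$\hat r^2+\|\hat c-\Delta\|^2=\sum_t\lambda_t\|X_t-\Delta\|^2.$$

If every $\|X_t-\Delta\|^2\le\frac12a^2\sin^2\varepsilon_0$, it follows that $\hat r+\|\hat c-\Delta\|\le a\sin\varepsilon_0$. Then $\hat c\ne0$ and

$$\hat r\le(a-\|\hat c-\Delta\|)\sin\varepsilon_0\le\|\hat c\|\sin\varepsilon_0,$$

so the rule reports. Since $\mathbb E\|X_t-\Delta\|^2=\operatorname{tr}\operatorname{Cov}(W)/m$, Markov's inequality and a union bound finish the proof. □

## C Enclosing caps: Theorem 5

Under (S), we may write $X_t=\Delta+s_t\xi_t$ with uniform signs independent of the $\xi_t$. We condition on the $\xi_t$ and count *patterns* $s\in\{\pm1\}^T$.

If $\Delta=0$, a report with $\hat\rho\le0.45$ forces $X_1^\top X_t>0$ for all $t$. At most two patterns satisfy this, which is within all the stated upper bounds. From now on $\Delta\ne0$, and a subscript $\perp$ denotes projection onto $u^\perp$. Put $\psi(\rho):=\arcsin(\sqrt2\sin\rho)$.

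### C.1 Auxiliary results

**Smallest caps.** Finitely many unit vectors $p$ in an open hemisphere have a unique smallest cap. An enclosing cap of radius below $\pi/2$ is the smallest exactly when its center is a nonnegative combination of the given points on its boundary. These are the optimality conditions for minimizing $\|v\|^2$ subject to $v^\top p\ge1$.

**Stereographic coordinates.** Represent a unit vector $p\ne-u$ by $x:=p_\perp/(1+u^\top p)$, so that

$$p=\frac{(1-\|x\|^2)u+2x}{1+\|x\|^2}.$$

A cap of radius $\rho<\pi/2$ with $u$ on its boundary has the form $\{p:p^\top(u+z)\ge1\}$, where $z\perp u$ and $\|z\|=\tan\rho$. In these coordinates it is

$$\{x:x^\top z\ge\|x\|^2\}.\tag{7}$$

With $\mu_t:=2\lambda_t/(1+\|x_t\|^2)$, the identity $u+z=\lambda_0u+\sum_t\lambda_tp_t$ is equivalent to

$$z=\sum_t\mu_tx_t,\qquad\lambda_0=1-\tfrac12\sum_t\mu_t(1-\|x_t\|^2).\tag{8}$$

**Lemma 7 (Few patterns miss by much).** *At most three patterns have $\hat\rho\le0.45$ and $\angle(\hat w,u)>\psi(\hat\rho)$.*

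*Proof.* At most two patterns have $X_{i\perp}^\top X_{j\perp}>0$ for all $i\ne j$. At most one has $u^\top X_t<0$ for all $t$, because the two possible values of $u^\top X_t$ sum to $2a>0$.

Consider any other pattern with $\hat\rho\le0.45$, and choose $i\ne j$ with $X_{i\perp}^\top X_{j\perp}\le0$. The rays through $X_i$ and $X_j$ contain points $q,q'$ within distance $\sin\hat\rho$ of $\hat w$. Therefore

$$\begin{aligned}2\sin^2\hat\rho&\ge\|\hat w_\perp-q_\perp\|^2+\|\hat w_\perp-q'_\perp\|^2\\&=\|\hat w_\perp\|^2+\|\hat w_\perp-q_\perp-q'_\perp\|^2-2q_\perp^\top q'_\perp\ \ge\ \|\hat w_\perp\|^2.\end{aligned}$$

So $\hat w$ is within $\psi(\hat\rho)$ of $u$ or of $-u$. Since $\hat\rho+\psi(\hat\rho)<1.12<\pi/2$, the second case would give $u^\top X_t<0$ for all $t$, which we excluded. □

**Lemma 8 (Movement of the margin solution).** *Let $\kappa\ge1$, and let $x_1,\dots,x_T$ be nonzero with $x_1$ the longest. Let $\ell_2\ge\dots\ge\ell_T$ satisfy $\ell_t\ge\|x_t\|$. Suppose $z=\sum_t\mu_tx_t$, where $\mu_t\ge0$ and $\sum_t\mu_t\le1+\kappa$. Suppose also that $x_t^\top z\ge\|x_t\|^2$ for all $t$, with equality when $\mu_t>0$. Let $z_j$ be the shortest vector satisfying the first $j$ of these constraints. Then*

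$$\sum_{t=2}^T\frac{\|z_t-z_{t-1}\|^2}{\ell_t^2}\le\kappa^2.$$

*Proof.* We have $z_1=x_1$, and $z_T=z$ by the optimality conditions. Since $z_{t-1}$ is the projection of $0$ onto a convex set containing $z_t$, we have $\|z_t-z_{t-1}\|^2\le\|z_t\|^2-\|z_{t-1}\|^2$. Hence

$$\sum_{t>j}\|z_t-z_{t-1}\|^2\le D_j:=\|z\|^2-\|z_j\|^2.\tag{9}$$

Put $M_j:=\sum_{t>j}\mu_t$, and for $t\ge2$ put $\nu_t:=\min\{\kappa,M_{t-1}\}-\min\{\kappa,M_t\}$. Then $0\le\nu_t\le\mu_t$ and $\sum_t\nu_t\le\kappa$. We claim that

$$D_j\le\kappa\sum_{t>j}\nu_t\ell_t^2\qquad(1\le j<T).\tag{10}$$

First suppose $M_j\le\kappa$, so that $\nu_t=\mu_t$ for $t>j$. For $t\le j$ with $\mu_t>0$, we have $x_t^\top z=\|x_t\|^2\le x_t^\top z_j$. Thus $z^\top(z-z_j)\le A\|z-z_j\|$, where $A:=\sum_{t>j}\mu_t\ell_t$. By Cauchy–Schwarz,

$$D_j=2z^\top(z-z_j)-\|z-z_j\|^2\le A^2\le\kappa\sum_{t>j}\nu_t\ell_t^2.$$

Now suppose $M_j>\kappa$, so that $\sum_{t>j}\nu_t=\kappa$. Removing this mass from $\mu$ leaves mass at most one. Hence

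$$\|z\|^2=\sum_t\mu_t\|x_t\|^2\le\|x_1\|^2+\sum_{t>j}\nu_t\ell_t^2.$$

As $\|z_j\|\ge\|x_1\|$ and $\kappa\ge1$, (10) follows in this case too.

Set $w_1:=0$ and $w_t:=\ell_t^{-2}$ for $t\ge2$. Combine (9) and (10), multiply by $w_{j+1}-w_j\ge0$, and sum over $j$. The result is $\sum_tw_t\|z_t-z_{t-1}\|^2\le\kappa\sum_t\nu_t\le\kappa^2$. □

**Lemma 9 (Counting leaves).** *In a finite rooted tree with at most two children per node, call a node with two children a fork. Give the edges labels $\omega\ge0$ such that the two labels at each fork sum to at least one. Suppose every root-to-leaf path has at most $m$ forks and $\sum\omega^2\le b$, where $b\ge1$. There is a constant $C_b$ such that the number of leaves is at most $C_b(m+1)$ if $b<2$, and at most $m+C_b$ if $b<5/4$.*

*Proof.* Let $b<2$, and choose $\eta\in(0,1/2)$ with $2(1-\eta)^2>b$. Call a fork *balanced* if both labels are at least $\eta$. A path meets at most $b/\eta^2$ balanced forks. At any other fork the larger label exceeds $1-\eta$, and a path takes at most one such edge. A leaf is determined by which of its forks, if any, uses such an edge, together with its choices at balanced forks. This gives at most $(m+1)2^{b/\eta^2}$ leaves.

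Now let $b<5/4$. Put $\beta:=b-1/4<1$, and choose $\eta\in(0,1)$ with $b-(1-\eta)^2<1/4$. Follow a path that takes the smaller label at every fork. If this label is $\omega$, the other is at least $\max\{1/2,1-\omega\}$.

Paths in the side subtree below that other edge therefore have squared labels summing to at most $\beta$. Every label in this subtree is at most $\sqrt\beta$, so both labels at each of its forks are at least $1-\sqrt\beta$. The subtree thus has at most $g:=2^{\beta/(1-\sqrt\beta)^2}$ leaves.

If $\omega<\eta$, every label in the side subtree is below $1/2$, so it has no fork and only one leaf. At most $b/\eta^2$ forks on the chosen path have $\omega\ge\eta$. The total is at most $1+m+gb/\eta^2$. □

### C.2 Proof of the upper bounds

Lemma 7 proves part (b). For part (a), it leaves us to count the set $\mathcal F$ of patterns with

$$\hat\rho\le\varepsilon_0<\angle(\hat w,u)\le\psi(\varepsilon_0).$$

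Assume $\mathcal F$ is nonempty. In such a pattern no direction equals $u$ or $-u$, so every $\xi_{t\perp}\ne0$. Put $v_t:=\xi_{t\perp}/\|\xi_{t\perp}\|$. The two possible directions of $X_t$ then have stereographic coordinates $r_t^+v_t$ and $-r_t^-v_t$, with $r_t^\pm>0$. Call these $2T$ vectors the *candidates*, and put $\ell_t:=r_t^++r_t^-$.

**Each pattern gives a margin problem.** Fix a pattern in $\mathcal F$, with coordinates $x_1,\dots,x_T$. Let $Q$ be the smallest cap containing its directions and $u$. Moving the center from $\hat w$ toward $u$ shows that $Q$ has radius at most

$$\tfrac12\big(\hat\rho+\angle(\hat w,u)\big)\le\rho_*:=\tfrac12\big(\varepsilon_0+\psi(\varepsilon_0)\big).$$

The point $u$ lies on the boundary of $Q$. Otherwise, the optimality condition would make $Q$ the smallest cap of the directions alone, and that cap misses $u$.

So $Q$ has the form (7), and (8) holds with $\lambda_0\ge0$ and with $\mu\ge0$ supported on boundary points. Then $\sum_t\mu_t\|x_t\|^2=\|z\|^2$, and (8) gives

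$$\sum_t\mu_t\le2+\|z\|^2\le1+\kappa,\qquad\kappa:=\sec^2\rho_*.$$

For $\varepsilon_0\le1/4$, we have $\rho_*<0.304$ and $\kappa^2<1.21$. For $\varepsilon_0\le0.45$, we have $\rho_*<0.557$ and $\kappa^2<1.93$.

**Group by the longest candidate.** List the $2T$ candidates by decreasing length, breaking ties in a fixed way. Let $\mathcal F_k$ contain the patterns in $\mathcal F$ whose first candidate in this list is the $k$th. If $\mathcal F_k$ is nonempty, the $k-1$ earlier candidates belong to distinct indices and force the signs there. Hence $k\le T+1$, and at most $m_k:=T-k+1$ signs vary within $\mathcal F_k$.

Relabel the index of the $k$th candidate as $1$, and order the others so that $\ell_2\ge\dots\ge\ell_T$. This order is the same for all patterns in $\mathcal F_k$. Their prefixes $(s_1,\dots,s_t)$ form a tree whose leaves are the elements of $\mathcal F_k$.

The vector $z_t$ of Lemma 8 depends only on the prefix of length $t$. Label the edge into that prefix by $\|z_t-z_{t-1}\|/\ell_t$. By Lemma 8, the squared labels on every path sum to at most $\kappa^2$.

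At a fork, the two children satisfy $v_t^\top z_t^+\ge r_t^+$ and $v_t^\top z_t^-\le-r_t^-$. Thus $\|z_t^+-z_t^-\|\ge\ell_t$, and the two labels sum to at least one.

**Sum over the groups.** For $\varepsilon_0\le1/4$, Lemma 9 with $b=1.21$ gives

$$|\mathcal F|\le\sum_{k=1}^{T+1}(m_k+C_b)=\binom T2+T+C_b(T+1).$$

For $\varepsilon_0\le0.45$, the same lemma with $b=1.93$ gives $|\mathcal F|\le C_b\sum_k(m_k+1)=O(T^2)$. Add the three patterns from Lemma 7, divide by $2^T$, and average over the $\xi_t$. □

### C.3 Proof of the lower bound

Fix an integer $K\ge T$. For $L\in(0,1]$, put $\gamma:=L^2/K$ and $\tau:=\gamma L$. The matrix $(1+\gamma)I_K-\gamma\mathbf 1\mathbf 1^\top$ is positive definite. We can therefore choose linearly independent unit vectors $v_1,\dots,v_K\perp u$ in $\mathbb R^{K+1}$, depending continuously on $L$, with pairwise inner products $-\gamma$.

Let $p_k^+$ and $p_k^-$ be the unit vectors with stereographic coordinates $Lv_k$ and $-\tau v_k$. The point $u$ lies inside the shorter arc between them, so $2u=A^+p_k^++A^-p_k^-$ for some $A^\pm>0$. Let the $X_t$ be iid and uniform on the $2K$ points $A^\pm p_k^\pm$. This law satisfies (S) with $\Delta=u$.

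Consider a sample that has $T$ distinct indices $k$ and exactly two plus signs, at indices $i$ and $j$. Put

$$z:=\frac{L(v_i+v_j)}{1-\gamma}.$$

The two plus points satisfy (7) with equality. Each minus point satisfies it strictly, because $-\tau v_k^\top z=2\tau^2/(1-\gamma)>\tau^2$. Equation (8) holds with

$$\mu_i=\mu_j=\frac1{1-\gamma},\qquad\lambda_0=\frac{L^2-\gamma}{1-\gamma}>0.$$

The cap $Q$ defined by $z$ is therefore the smallest cap containing the sample directions and $u$.

The only sample directions on the boundary of $Q$ are $p_i^+$ and $p_j^+$. Its center is not a combination of these two, since $\lambda_0>0$ and $u,p_i^+,p_j^+$ are linearly independent. So the smallest cap of the sample directions is strictly smaller than $Q$ and cannot contain $u$. That is, $\angle(\hat w,u)>\hat\rho$.

All such samples are congruent, so they share one radius $\hat\rho(L)$. It is continuous in $L$ and tends to $0$ as $L\to0$. At $L=1$ we have $p_i^+=v_i$ and $p_j^+=v_j$, which form an obtuse angle, so $\hat\rho(1)>\pi/4$. Choose $L$ with $\hat\rho(L)=\varepsilon_0$. On every such sample the cap rule reports, and its claim is false. Hence

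$$\alpha_T(\varepsilon_0)\ge\binom T2\,2^{-T}\prod_{l=1}^{T-1}\Big(1-\frac lK\Big).$$

Letting $K\to\infty$ completes the proof. □
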